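# A Reduction of Ranking to Classification with Few or No Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many classifier calls are needed to reduce ranking to binary classification without randomness. The deterministic reduction of Balcan et al. calls the classifier on every pair of the $n$ items, while the QuickSort reduction of Ailon and Mohri makes $O(n\log n)$ calls but is randomized. We show that a deterministic reduction whose ranking regret is at most $C$ times the classification regret needs $\Theta(n\log n+n^2/C)$ calls, for every $C\ge2$. The matching algorithm runs in polynomial time. For $C\ge16$, its output meets the guarantee for all the weighted losses of Ailon and Mohri at once. As a consequence, the deterministic query complexity of $\alpha$-approximating the minimum feedback arc set in a tournament is $\Theta(n\log n+n^2/\alpha)$.

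We also measure the value of each random bit. With $r$ bits, $\Theta(n^2/(2^rC))$ calls are necessary and sufficient, provided that $C$ and $n/(2^rC)$ both exceed a constant multiple of $\log^3n$.

## 1 Introduction

Search engines and recommendation systems often order their results with the help of a classifier that compares two items at a time. This is the *preference-based setting* of Cohen, Schapire, and Singer [12]. A preference function $h$ is learned first, and need not be transitive. A second stage, the *reduction*, then turns calls to $h$ into a ranking of $n$ given items. The reduction has *factor* $C$ if the loss of its ranking is at most $C$ times the loss of $h$, whatever the ground truth.

Balcan et al. [8] proved that sorting the items by their number of wins has factor 2 for bipartite ranking. This rule is deterministic and makes $\binom n2$ calls. Ailon and Mohri [3] proved that randomized QuickSort has factor 1 for bipartite ranking and factor 2 for a large family of weighted losses, with $O(n\log n)$ expected calls. They also showed that no deterministic reduction has a factor below 2.

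That lower bound explains why randomness is needed for the better constant. It leaves open whether randomness is needed for the much larger gain, from $n^2$ calls to $n\log n$. The known deterministic versions of QuickSort [17] read the whole tournament to choose their pivots, and query-efficient algorithms such as Ailon's [1] are randomized. We therefore ask: *how many calls does factor $C$ require with no random bits, or with only $r$ of them?*

Without random bits, the answer is
$$\Theta(n\log n+n^2/C).$$
In particular, the best deterministic factor attainable with $O(n\log n)$ calls is $\Theta(n/\log n)$. With $r$ random bits, the answer is $\Theta(n^2/(2^rC))$, except within polylogarithmic factors of the two ends of the range. Thus, up to an overall constant, each random bit halves the number of calls.

The lower bound is a short adversary argument, and the main contribution is the algorithm that matches it. The difficulty is that a deterministic algorithm cannot count on finding a good pivot. Once it starts comparing one item with all the others, an adversary can make that item lose every further comparison, and in the bipartite case the answers within a class cost the adversary nothing. Our algorithm uses a set of items as its pivot. It certifies the two sides through a sequence of expanders, along which mistakes shrink geometrically. A by-product of the analysis is that sort-by-degree has a constant factor for all the losses of [3].

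Section 2 gives the definitions. Section 3 describes the algorithm, states its guarantees and proves them. Section 4 relates it to earlier work, and Section 5 proves the lower bound.

## 2 Preliminaries

### 2.1 General Definitions and Notation

Let $V$ be a set of $n\ge2$ items. As in the analysis of [3], a *preference function* is binary: $h(u,v)\in\{0,1\}$ and $h(u,v)+h(v,u)=1$ for $u\ne v$. We write $u\to v$, and say that $u$ beats $v$, when $h(u,v)=1$. A ranking is a bijection $\sigma:V\to[n]$. We identify it with the preference function in which $u$ beats $v$ when $\sigma(u)<\sigma(v)$.

A *reduction with $r$ random bits* receives a uniform seed $s\in\{0,\dots,2^r-1\}$, calls $h$ adaptively, and outputs a ranking $\sigma_s^h$. It is deterministic if $r=0$. *Sort-by-degree* ranks the items by increasing in-degree, breaking ties arbitrarily. All implicit constants are absolute.

### 2.2 Loss Functions

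A ground truth consists of a ranking $\sigma^*$ and a nonnegative weight function $\omega$ on pairs of positions, with $\omega(i,i)=0$. Following [3], $\omega$ is *admissible* if:

- **(P1)** $\omega(i,j)=\omega(j,i)$;
- **(P2)** $\omega(i,j)\le\omega(i,k)$ whenever $j$ lies between $i$ and $k$;
- **(P3)** $\omega(i,j)\le\omega(i,k)+\omega(k,j)$.

The price of placing $u$ ahead of $v$ is $\Delta(u,v)=\omega(\sigma^*(u),\sigma^*(v))$ if $\sigma^*(v)<\sigma^*(u)$, and $0$ otherwise. By (P1)–(P3), $\Delta(u,v)\le\Delta(u,z)+\Delta(z,v)$. The loss of a preference function or ranking $g$ is
$$L(g)=\sum_{g(u,v)=1}\Delta(u,v).$$
We omit the normalization by $\binom n2$. The Kemeny loss ($\omega=1$ off the diagonal) and the top-$k$ loss are special cases.

A reduction has *factor $C$* if $\mathrm E_s[L(\sigma_s^h)]\le C\,L(h)$ for every $h$, every $\sigma^*$ and every admissible $\omega$. The reduction is told neither $\sigma^*$ nor $\omega$.

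### 2.3 The Bipartite Case and Regret

In the bipartite case the ground truth is a set $T$ of positive items. The loss $L_T(g)$ counts the *errors* of $g$, that is, the pairs with $u\notin T$, $v\in T$ and $g(u,v)=1$. This loss is admissible. We speak of a *bipartite factor* when only these losses are considered.

A bipartite factor also bounds regret. Fix $V$, let $T$ be random, and put $\eta(u)=\Pr[u\in T]$. Placing $u$ ahead of $v$, instead of behind it, changes the expected loss by $\eta(v)-\eta(u)$. So ranking by $\eta$ is optimal, and the regret of $g$ is
$$\sum_{g(u,v)=1}(\eta(v)-\eta(u))_+=\int_0^1L_{\{\eta>\lambda\}}(g)\,d\lambda ,$$
a standard identity (cf. [11]). Hence a bipartite factor $C$ bounds the ranking regret by $C$ times the classification regret, for each $V$. For random $V$, the same follows under the pairwise independence assumption of [3, Section 2.4]. Conversely, regret equals loss when $T$ is fixed, so our lower bound applies to regret as well.

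## 3 Algorithm for Ranking with Limited Randomness

### 3.1 Description

The algorithm first builds a surrogate preference function $\tilde h$. On an array $S$, initially $V$, it proceeds as follows.

1. Split $S$ into a left side $A$, a small pivot set $M$, and a right side $B$.
2. Call $h$ on every pair of $S$ that meets $M$, and copy the answers into $\tilde h$.
3. Set $\tilde h(a,b)=1$ for all $a\in A$ and $b\in B$. We call these pairs *inferred*.
4. Recurse on $A$ and on $B$.

The output is the sort-by-degree ranking of $\tilde h$, which requires no further calls.

A parameter $\rho\in(0,1]$ controls the effort. On a set of size $m$, the algorithm uses comparison graphs of density roughly
$$p(m)=\min\{1,\ \rho\sqrt{n/m}\}.$$
Step 1 is specified in Section 3.4 for the deterministic algorithm, and in Section 3.5 for the randomized one.

### 3.2 Ranking Quality Guarantees

**Theorem 1 (No random bits).** *For every $C\ge16$, there is a deterministic polynomial-time reduction with factor $C$ that makes $O(n\log n+n^2/C)$ calls. If only a bipartite factor is required, the same holds for every $C\ge2$.*

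**Theorem 2 (Few random bits).** *There is a constant $c$ such that, for all $n$, $r$ and $C\ge c\log^3n$, some reduction with $r$ random bits has factor $C$ and makes*
$$O\!\left(n\log^3n+\frac{n^2}{2^rC}\right)$$
*calls in the worst case.*

The reduction of Theorem 2 uses a fixed table that depends only on $n$ and $r$. We prove that the table exists by the probabilistic method.

### 3.3 Analyzing a Split

Fix $\varepsilon=10^{-9}$ and a sufficiently large constant $m_0\ge1/\varepsilon$. Throughout, $m=|S|$. In a graph, $e(U,W)$ denotes the number of ordered pairs in $U\times W$ that are edges.

**Definition 1.** A *scheme with overhead $\kappa\ge1$* gives each unordered pair a label $x_{uv}\in[0,1)$. For each $S$ with $m\ge m_0$ and each $p\in(0,1]$, it also supplies a number $p'\in[p,1]$ with $p'=O(p+\kappa/m)$, and a graph on $S$. All edges of this graph have labels below $p'$, and
$$\Bigl|\frac{e(U,W)}{p'}-|U||W|\Bigr|\le\varepsilon m(|U|+|W|)\qquad\text{for all }U,W\subseteq S.\tag{1}$$

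Such a graph has $O(pm^2+\kappa m)$ edges. The complete graph satisfies (1) with $p'=1$. The labels matter only for Theorem 2.

**Lemma 1.** *There is a polynomial-time scheme with overhead 1 in which all labels are zero.*

*Proof.* Alon [7] showed that for each fixed even $D\ge4$ and every $t\ge t_0(D)$, one can construct in polynomial time a $D$-regular graph on $t$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1$. Fix $D$ so that this is at most $\varepsilon D$, and take $m_0\ge t_0$.

Let $t=\min\{m,\lfloor D/p\rfloor\}$. If $t<t_0$, then $p=\Omega(1)$ and we use the complete graph. Otherwise, divide $S$ into $t$ groups of size at most $2m/t$, join two groups completely when they are adjacent in the expander, and put $p'=D/t$.

The vector of intersection sizes of $U$ with the groups has squared norm at most $2m|U|/t$, and likewise for $W$. The eigenvalue bound therefore gives
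$$\bigl|e(U,W)-p'|U||W|\bigr|\le\varepsilon D\,\frac{2m}{t}\sqrt{|U||W|}\le\varepsilon p'm(|U|+|W|).\qquad\square$$

Fix a scheme. For $T\subseteq S$, define the weighted number of errors inside $S$ by
$$\Lambda_p(T)=\sum_{u\in S\setminus T,\ v\in T,\ u\to v}\frac1{\max\{p,x_{uv}\}}.$$
With zero labels, this is the number of errors divided by $p$. It does not increase when $p$ grows or when we restrict to a subset of $S$.

The key lemma finds a constant fraction of the items that reliably belong near the top. Its bound has no additive term: if there are no errors, then not a single item is misplaced.

**Lemma 2 (Top set).** *With $O(pm^2+\kappa m)$ calls, one can find a set $X\subseteq S$ of size $\lceil m/100\rceil$ such that*
$$m\,|X\setminus T|\le K_0\Lambda_p(T)\qquad\text{for every }T\subseteq S\text{ with }|T|\ge m/4,$$
*where $K_0$ is an absolute constant.*

*Proof.* Put $\delta=10^{-6}$ and $K_0=\max\{m_0^2,40/\delta\}$, and write $\Lambda=\Lambda_p(T)$. We use induction on $m$.

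If $m<m_0$, call all pairs and take the first $\lceil m/100\rceil$ items of sort-by-degree. If $\Lambda=0$, then $T$ is a prefix of that ranking and contains $X$. Otherwise $\Lambda\ge1$, and the bound is immediate.

Now let $m\ge m_0$, and call $h$ on the edges of the scheme's graph. Put $\bar e=e/p'$. Let $\bar a(U,W)$ be the number of these edges directed from $U$ to $W$, divided by $p'$. Since $p'\ge\max\{p,x_{uv}\}$ on every edge,
$$\bar a(S\setminus T,T)\le\Lambda .$$

*Construction.* Sort $S$ by increasing $d(v)=\bar a(S,\{v\})$. Let $k=\lfloor m/16\rfloor\ge m/17$. Let $Y_0$ consist of the first $k$ items and $Y$ of the next $k$. Each $y\in Y$ has $d(y)$ at least the average over $Y_0$, so by (1),
$$d(y)\ge\frac{\bar e(Y_0,Y_0)}{2k}\ge\frac k2-\varepsilon m\ge\frac m{40}.$$
Recursively find a top set $X'$ of $Y$, with the same $p$. Then $|X'|\ge m/1700$. Define
$$X^*=\{v\in S:\ \bar a(\{v\},X')\ge|X'|/100\}.$$
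Counting the edges that enter $X'$ gives
$$\frac{m|X'|}{40}\le\bar e(X^*,X')+\frac{m|X'|}{100}\le|X^*||X'|+2\varepsilon m^2+\frac{m|X'|}{100}.$$
Hence $|X^*|\ge(0.015-3400\varepsilon)m\ge m/100$. Let $X$ be any subset of $X^*$ of the required size. Every $v\in X$ satisfies $\bar a(\{v\},X')\ge4\delta m$. The recursion shrinks the set by a factor of at least 16, which gives the bound on calls.

Now fix $T$ with $|T|\ge m/4$. There are two cases.

*Case (i): $|Y\setminus T|\le\delta m$.* Put $U=X\setminus T$ and $W=X'\setminus T$. Since $|Y\cap T|\ge k/4$, induction gives $m|W|\le17K_0\Lambda$. An edge directed from $U$ to $X'$ is either an error or ends in $W$. Thus
$$4\delta m|U|\le\Lambda+\bar e(U,W)\le\Lambda+\delta m|U|+\varepsilon m(|U|+|W|).$$
It follows that
$$m|U|\le\frac{\Lambda+17\varepsilon K_0\Lambda}{2\delta}\le K_0\Lambda .$$

*Case (ii): $P=Y\setminus T$ has more than $\delta m$ items.* Put $R=T\setminus(Y_0\cup Y)$, so that $|R|\ge m/8$. By (1),
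$$\sum_{v\in P}d(v)\ge\bar e(T,P)-\Lambda\ge|P||T|-2\varepsilon m^2-\Lambda,$$
$$\sum_{v\in R}d(v)\le\Lambda+\bar e(T\setminus R,R)+\tfrac12\bar e(R,R)\le|R|\bigl(|T|-\tfrac12|R|\bigr)+3\varepsilon m^2+\Lambda .$$
All of $P$ precedes all of $R$ in the sorted order, so the average of $d$ on $P$ is at most its average on $R$. Both sets have at least $\delta m$ items, and therefore
$$\frac m{16}\le\frac{2\Lambda+5\varepsilon m^2}{\delta m}.$$
This gives $\Lambda\ge\delta m^2/40$, so $m|X\setminus T|\le m^2\le K_0\Lambda$. $\square$

Reversing $h$ and complementing $T$ gives a *bottom set* $X$ of the same size, with $m|X\cap T|\le K_0\Lambda_p(T)$ whenever $|S\setminus T|\ge m/4$.

**Definition 2.** For $A,B\subseteq S$, we write *$A\succ B$ in $(S,p)$* if
$$m\cdot\min\{|A\setminus T|,\ |B\cap T|\}\le K\Lambda_p(T)\qquad\text{for all }T\subseteq S.\tag{2}$$
Here $K$ is an absolute constant, which may change from one statement to the next.

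**Lemma 3 (Split).** *Let $\mu\ge4$. Assume either that $\mu\ge m/1000$, or that all labels are zero and $\mu\ge pm$. With $O(pm^2+\kappa m)$ calls, one can partition $S$ into $A,M,B$ so that $|A|,|B|\le m/2$, $|M|\le\mu$, and $A\succ B$ in $(S,p)$.*

*Proof.* Start with $A=B=\emptyset$ and $M=S$. While $|M|>\mu$, perform a round. In round $i$, let
$$m_i=|M|,\qquad p_i=\min\{1,\ p(m/m_i)^{3/2}\}.$$
If $|A|\le|B|$, move a top set of $M$ into $A$. Otherwise, move a bottom set of $M$ into $B$. In both cases use Lemma 2 with density $p_i$.

A round moves at most $m_i/4$ items into a side of size at most $(m-m_i)/2$. So neither side exceeds $m/2$. Since $m_{i+1}\le0.99m_i$, the number of calls is
$$\sum_iO\bigl(pm^{3/2}m_i^{1/2}+\kappa m_i\bigr)=O(pm^2+\kappa m).$$

Fix $T$. By symmetry we may assume $|T|\ge m/2$. Put $E_i=K_0\Lambda_{p_i}(T)/m_i$ and $E=\sum_iE_i$. We claim that $|A\setminus T|\le5E$. Consider
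$$\phi=m/2-|A|-|M\cap T|,$$
which is initially nonpositive. It changes as follows.

- A move into $A$ does not increase $\phi$.
- A move into $B$ with $|M\setminus T|\ge m_i/4$ increases $\phi$ by at most $E_i$.
- After any other move into $B$, we have $|M\cap T|\ge m_i/2\ge m/2-|A|$, so $\phi\le0$.

Thus $\phi\le E$ at all times. A move into $A$ with $|M\cap T|\ge m_i/4$ adds at most $E_i$ items to $A\setminus T$. At the first move into $A$ with $|M\cap T|<m_i/4$, we have $\phi\ge m_i/2-m_i/4$. Then only $m_i\le4E$ items remain to be moved. This proves the claim.

It remains to show that $E=O(\Lambda_p(T)/m)$. Note that $\sum_i1/m_i\le100/\mu$. If $\mu\ge m/1000$, we conclude from $\Lambda_{p_i}\le\Lambda_p$. With zero labels we have $\Lambda_{p_i}=(p/p_i)\Lambda_p$, and $\mu\ge pm$ gives
$$\sum_i\frac p{p_im_i}\le\sum_i\frac p{m_i}+\sum_i\frac{m_i^{1/2}}{m^{3/2}}=O(1/m).\qquad\square$$

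### 3.4 Loss Bounds

Condition (2) mentions only bipartite ground truths. The next lemma shows that it controls every admissible loss.

**Lemma 4.** *If $A\succ B$ in $(S,p)$ with constant $K$, then for every $\sigma^*$ and every admissible $\omega$,*
$$\sum_{a\in A,\,b\in B}\Delta(a,b)\le2K\sum_{u,v\in S,\ u\to v}\frac{\Delta(u,v)}{\max\{p,x_{uv}\}}.$$

*Proof.* List $S$ as $z_1,\dots,z_m$ in the order of $\sigma^*$, and put $T_t=\{z_1,\dots,z_t\}$. The numbers $\alpha_t=|A\setminus T_t|$ are nonincreasing, and the numbers $\beta_t=|B\cap T_t|$ are nondecreasing. Let $t^*\ge1$ be the least index with $\alpha_{t^*}\le\beta_{t^*}$, and put $z=z_{t^*}$.

Define $f(v)=\Delta(v,z)-\Delta(z,v)$. By (P2), the increments $\gamma_t=f(z_{t+1})-f(z_t)$ are nonnegative. For $i<j$,
$$f(z_j)-f(z_i)\le2\Delta(z_j,z_i).\tag{3}$$
This follows from (P3) if $z_i$ and $z_j$ are on the same side of $z$, and from (P2) otherwise.

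By telescoping,
$$\sum_{a\in A}\Delta(a,z)=\sum_{t\ge t^*}\gamma_t\alpha_t,\qquad\sum_{b\in B}\Delta(z,b)=\sum_{t<t^*}\gamma_t\beta_t .$$
The triangle inequality through $z$ now gives
$$\sum_{a,b}\Delta(a,b)\le m\sum_t\gamma_t\min\{\alpha_t,\beta_t\}\le K\sum_t\gamma_t\Lambda_p(T_t).$$
A preference $z_j\to z_i$ is an error for $T_t$ exactly when $i\le t<j$. The corresponding $\gamma_t$ sum to $f(z_j)-f(z_i)$, and (3) completes the proof. $\square$

We next bound the cost of turning $\tilde h$ into a ranking.

**Lemma 5.** *Sort-by-degree has factor 16.*

*Proof.* Identify each item with its position in $\sigma^*$, and fix $\lambda\ge0$. Let $F$ be the set of pairs of weight greater than $\lambda$ that $h$ misorders. We show that the output misorders at most $8|F|$ pairs of weight greater than $2\lambda$. Integrating over $\lambda$ then proves the lemma.

By (P2), the set $\{y:\omega(v,y)\le\lambda\}$ is an interval $[v^-,v^+]$ containing $v$. Define
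$$f^+(v)=|\{y>v^+:y\to v\}|,\qquad f^-(v)=|\{y<v^-:v\to y\}|,$$
$$o(v)=|\{y\le v^+:v\to y\}|,\qquad i(v)=|\{y\ge v^-:y\to v\}|.$$
Then $\sum_vf^+(v)=\sum_vf^-(v)=|F|$. The in-degree of $v$ equals both $v^+-1-o(v)+f^+(v)$ and $v^--1-f^-(v)+i(v)$.

Suppose that $a<b$, that $\omega(a,b)>2\lambda$, and that the output places $b$ ahead of $a$. By (P3), $a^+<b^-$. Comparing the two in-degrees gives
$$(b^--a^+)+o(a)+i(b)\le f^+(a)+f^-(b).\tag{4}$$
Charge the pair to $b$ if $f^-(b)\ge f^+(a)$, and to $a$ otherwise.

If the pair is charged to $b$, then by (4), $a$ beats at most $2f^-(b)-1$ items of $[1,b^--1]$. This interval contains $a$. Among any $j$ items, one beats at least $(j-1)/2$ of the others. Hence at most $4f^-(b)$ such pairs are charged to $b$. Symmetrically, at most $4f^+(a)$ pairs are charged to $a$ as their smaller item. The total is at most $8|F|$. $\square$

**Proof of the factor in Theorem 1.** Use the scheme of Lemma 1. Implement Step 1 by Lemma 3, with density $p(m)$ and $\mu=\max\{4,p(m)m\}$.

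The copied pairs of $\tilde h$ cost at most $L(h)$ in total. If $p(m)=1$, then $M=S$ and nothing is inferred. Otherwise, by Lemma 4, the pairs inferred in $S$ cost at most
$$O\bigl(\rho^{-1}\sqrt{m/n}\bigr)\sum_{u,v\in S,\ u\to v}\Delta(u,v).$$
The arrays containing a given pair are nested, and their sizes at least halve at each step. Summing the geometric series gives $L(\tilde h)=O(1/\rho)L(h)$.

By Lemma 5, the reduction has factor at most $C_0/\rho$ for some constant $C_0$. If $C\ge C_0$, choose $\rho=C_0/C$. If $C<C_0$, then $\binom n2=O(n^2/C)$, and we apply sort-by-degree to $h$ itself. It has factor 16 by Lemma 5, and bipartite factor 2 by [8]. $\square$

### 3.5 Loss Bounds with Few Random Bits

We use the seed to choose the scheme, so that a given pair carries a large weight for only a few seeds. Put $N=2^r$. By discarding bits we may assume $N\le n$, since the term $n\log^3n$ in Theorem 2 already dominates when $N>n/2$.

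**Lemma 6.** *There are labels $x^s_{uv}$, for $0\le s<N$, and a number $b=O(\log n)$, with the following two properties. First, for every pair and every $p\in(0,1]$,*
$$\mathrm E_s\Bigl[\frac1{\max\{p,x^s_{uv}\}}\Bigr]\le\frac1{Np}+r.\tag{5}$$
*Second, for every seed $s$, every power of two $p\in[1/n,1]$ and all $U,W\subseteq V$, the graph $G^s_p=\{uv:x^s_{uv}<p\}$ satisfies*
$$\bigl|e(U,W)-p|U||W|\bigr|\le\tfrac\varepsilon2p|U||W|+b(|U|+|W|).\tag{6}$$

*Proof.* Draw independent uniform numbers $y_{uv}\in[0,1)$ and put $x^s_{uv}=y_{uv}+s/N\bmod1$. Each pair has exactly one label in each interval $[j/N,(j+1)/N)$. So the left side of (5) is at most $1/(Np)+\sum_{j=1}^{N-1}1/j\le1/(Np)+r$.

Fix $s,p,U,W$, and let $j=|U|+|W|\ge1$. Then $e(U,W)$ is a sum of independent variables in $[0,2]$, with mean $p(|U||W|-|U\cap W|)$. By Bernstein's inequality, (6) fails with probability at most $2\exp(-\varepsilon(b-1)j/10)$. There are at most $n^2$ choices of $(s,p)$, and at most $(2n)^j$ choices of $(U,W)$ for each $j$. A union bound finishes the proof when $b$ is a large enough multiple of $\log n$. $\square$

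Fix such a table of labels. Each seed gives a scheme with overhead $O(\log n)$. Namely, let $p'$ be the least power of two that is at least $\max\{p,2b/(\varepsilon m)\}$, capped at 1, and restrict $G^s_{p'}$ to $S$. If $p'<1$, then (6) implies (1). If $p'=1$, the graph is complete.

The second alternative of Lemma 3 is no longer available, and the first leaves a pivot set of linear size. We shrink that set with the following test.

**Lemma 7 (Majority test).** *Let $M,R\subseteq S$ be disjoint, with $|R|\ge m/10$. With $O(pm^2+m\log^2n)$ calls, one can divide $M$ into winners $M^+$ and losers $M^-$ so that, for all $T\subseteq S$,*
$$|M^+\setminus T|=O\bigl(|R\setminus T|+\Lambda_p(T)/m\bigr),\qquad|M^-\cap T|=O\bigl(|R\cap T|+\Lambda_p(T)/m\bigr).$$

*Proof.* With $p'$ as above, consider the densities $p_j=2^jp'$ for $j\ge0$, up to 1. Put $v\in M$ in class $M_j$ if $j$ is the least index for which $v$ has at least $p_j|R|/2$ neighbors in $R$ in the graph $G^s_{p_j}$. Compare $v$ with those neighbors. It is a winner if it beats at least half of them.

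Class $M_0$ needs $O(p'm^2)$ calls. For $j\ge1$, the items of $M_j$ had too few neighbors at density $p_{j-1}$, so (6) gives $p_{j-1}|M_j||R|\le3bm$. Applying (6) at density $p_j$ shows that this class needs $O(bm)$ calls. There are $O(\log n)$ classes.

We prove the first inequality, the second being symmetric. Put $W=R\setminus T$. We may assume $|W|\le|R|/16$, since otherwise the claim is trivial. Let $U_j=(M_j\cap M^+)\setminus T$, and let $\Lambda^{(j)}$ be the part of $\Lambda_p(T)$ contributed by errors leaving $U_j$. Counting the wins of $U_j$, dividing by $p_j$ and using (6), we get
$$\tfrac14|U_j||R|\le\Lambda^{(j)}+2|U_j||W|+2^{-j}\varepsilon m(|U_j|+|W|).$$
Here we used $b/p_j\le2^{-j}\varepsilon m$ when $p'<1$. When $p'=1$, the graph is complete and the last term is not needed. Rearranging gives $m|U_j|/100\le\Lambda^{(j)}+2^{-j}\varepsilon m|W|$, and we sum over $j$. $\square$

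We will use four rules for the relation $\succ$ in $(S,p)$. Each changes $K$ by a constant factor, and every relation below is derived by a bounded number of applications.

- **(a)** The relation passes to subsets, and to unions of boundedly many sets, on either side.
- **(b)** A relation in $(S_1,p_1)$ also holds in $(S,p)$ if $S_1\subseteq S$, $|S_1|=\Omega(m)$ and $p_1\ge p$.
- **(c)** After a test against $R$, the relation $R\succ B$ implies $M^+\succ B$, and $A\succ R$ implies $A\succ M^-$.
- **(d)** If $A\succ R$, $R\succ B$ and $|R|=\Omega(m)$, then $A\succ B$.

Rules (a) and (b) are immediate from (2), and (c) follows from Lemma 7. For (d), suppose $|R\cap T|\ge|R|/2$. Then $|A\setminus T|\le(2m/|R|)\min\{|A\setminus T|,|R\cap T|\}$. In the other case, $|B\cap T|$ is bounded in the same way.

**One stage.** Let $W$ be a set of size $m\ge4000$, and use density $p(m)$. Apply Lemma 3 to $W$, then to both sides, then to the four resulting sides, always with $\mu=m/1000$. We obtain sets $R_1,\dots,R_8$, with sizes between $m/10$ and $m/8$, and at most $7m/1000$ leftover items. By (a) and (b), $R_i\succ R_j$ in $(W,p(m))$ for all $i<j$.

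Test the leftover items against $R_2$, and then test the losers against $R_4$. Partition $W$ into three sets:

- $X$ consists of $R_1$, $R_2$ and the winners of the first test;
- $W'$ consists of $R_3$ and the winners of the second test;
- $Z$ consists of $R_4,\dots,R_8$ and the losers of the second test.

Rules (a) and (c) give
$$X\succ R_3,\qquad R_3\succ Z,\qquad R_1\succ W'\cup Z,\qquad X\cup W'\succ R_5.\tag{7}$$
Moreover, $m/10\le|W'|\le m/7$ and $|W'\setminus R_3|\le0.07|W'|$.

**Proof of the factor in Theorem 2.** Implement Step 1 as follows. Start with $W_0=S$. While $|W_i|\ge4000$, run a stage on $W_i$, producing $X_i$, $W_{i+1}$ and $Z_i$. Let $M$ be the final set $W_i$, and put $A=\bigcup_iX_i$ and $B=\bigcup_iZ_i$. Both sides have at most $0.9|S|$ items.

Write $Z_{>i}=\bigcup_{j>i}Z_j$, and similarly $X_{>i}$. We claim that, in $(W_i,p(|W_i|))$,
$$X_i\succ Z_i,\qquad X_i\succ Z_{>i},\qquad X_{>i}\succ Z_i.\tag{8}$$
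The first relation follows from (7) and (d). The other two are vacuous at the last stage.

At any earlier stage, let $R$ be the intersection of the set $R_3$ of stage $i$ with the set $R_1$ of stage $i+1$. Then $|R|\ge(0.1-0.07)|W_{i+1}|=\Omega(|W_i|)$. By (7) at stage $i$, we have $X_i\succ R$. By (7) at stage $i+1$ and rule (b), we have $R\succ W_{i+2}\cup Z_{i+1}$, and the latter set contains $Z_{>i}$. Rule (d) gives the second relation. The third follows in the same way, using the set $R_5$ of stage $i+1$.

The rectangles in (8) cover $A\times B$, and we apply Lemma 4 to each of them. Consider the sets $W_i$ that occur at recursion depth $\ell$ and stage $i$. They are disjoint and have size at most $0.9^{\ell+i}n$. Their densities are therefore at least
$$\pi_{\ell,i}=\min\{1,\ \rho\cdot0.9^{-(\ell+i)/2}\},$$
a bound that does not depend on the seed. Thus, for every seed,
$$L(\tilde h)\le L(h)+O(1)\sum_{\ell,i\le O(\log n)}\ \sum_{u\to v}\frac{\Delta(u,v)}{\max\{\pi_{\ell,i},x^s_{uv}\}}.$$
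Take expectations using (5), and apply Lemma 5. Since $r\le\log_2n$, the factor is at most
$$C_1\Bigl(\frac1{N\rho}+\log^3n\Bigr)$$
for some constant $C_1$. If $C\ge2C_1\log^3n$, the choice $\rho=2C_1/(NC)$ gives factor $C$. $\square$

### 3.6 Time Complexity

It remains to count calls. In the deterministic algorithm, Steps 1 and 2 on an array of size $m$ make $O(\rho\sqrt n\,m^{3/2}+m)$ calls. In the randomized algorithm, summing over the stages gives $O(\rho\sqrt n\,m^{3/2}+m\log^2n)$ calls.

In both cases, the arrays at depth $\ell$ are disjoint and have size at most $0.9^\ell n$. Summing over all arrays,
$$\sum_S|S|^{3/2}\le\sum_\ell n\sqrt{0.9^\ell n}=O(n^{3/2}),\qquad\sum_S|S|=O(n\log n).$$
The totals are $O(\rho n^2+n\log n)$ and $O(\rho n^2+n\log^3n)$, respectively. Every step of the deterministic algorithm takes polynomial time. Substituting the chosen values of $\rho$ completes the proofs of Theorems 1 and 2. $\square$

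## 4 Discussion

### 4.1 History of the Techniques

Repeatedly discarding items that are known to be extreme, as in Lemma 3, is the strategy of the selection algorithm of Blum et al. [9]. Expanders were used for sorting by Ajtai, Komlós, and Szemerédi [6], and for selection by those authors with Steiger [5]. These works assume a linear order. Lemma 2 must make progress on every tournament, and must pay only for the errors that cross $T$. The shrinking of mistakes in its Case (i) is the mechanism of expander-based error reduction [16].

Lemma 5 extends the bounds for sort-by-degree of Balcan et al. [8] and of Coppersmith, Fleischer, and Rudra [13] to all admissible weights, with a larger constant. When $F$ is empty, its proof reduces to the round-robin observation of Ajtai et al. [4] on imprecise comparisons. A trade-off between cost and random bits, similar in spirit to Theorem 2, was found for oblivious routing by Peleg and Upfal [15].

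### 4.2 Sorting with Errors

For the Kemeny loss, Theorem 1 is a statement about fault-tolerant sorting. Suppose that an adversary permanently corrupts the comparisons of $k$ pairs, where $k$ is unknown. Then $O(n\log n+n^2/C)$ deterministic comparisons leave at most $Ck$ inversions. This differs from models in which the errors are random [10], confined to items of similar value [4], or confined to a set of faulty items [14].

### 4.3 Combinatorial Optimization

Let $d$ count the pairs on which two preference functions disagree. The minimum feedback arc set problem asks for a ranking $\sigma$ minimizing $d(h,\sigma)$. QuickSort approximates it within a factor of 3 in expectation [2].

**Corollary 1.** *For every $\alpha\ge1$, the deterministic query complexity of finding an $\alpha$-approximate ranking is $\Theta(n\log n+n^2/\alpha)$. For $\alpha\ge17$, it is attained in polynomial time.*

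*Proof.* By the triangle inequality for $d$, a Kemeny factor $C$ gives a $(C+1)$-approximation, and an $\alpha$-approximation has Kemeny factor $\alpha+1$. Apply Theorem 1 and Theorem 3 below. For $\alpha<17$, query every pair and solve the problem exactly. $\square$

## 5 Lower Bounds

**Theorem 3.** *Suppose that a reduction with $r$ random bits makes at most $q$ calls in expectation on every input. If it has factor $C$ for the bipartite loss, or for the Kemeny loss, then*
$$q\ge\max\Bigl\{\log_2n!,\ \frac1{2^rC}\binom n2\Bigr\}.$$

*Proof.* Let $h$ be a ranking. It has zero Kemeny loss against itself, and zero bipartite loss against each of its prefixes. So every seed must output $h$. Each seed therefore defines a correct sorting algorithm, and averaging over $h$ gives $q\ge\log_2n!$.

Now fix a ranking $h$, and a seed that makes at most $q$ calls on it. For an item $v$, let $n_v$ be the number of items after $v$, and let $q_v$ be the number of those that were compared with $v$. Form $h_v$ by reversing the other $n_v-q_v$ pairs. On $h_v$, this seed receives the same answers, and so it again outputs $h$.

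In the bipartite case, let $v$ be the only negative item. In the Kemeny case, let the ground truth be $h$ with $v$ moved to the end. In both cases $L(h_v)=q_v$, while this seed's output has loss $n_v$. Hence $2^{-r}n_v\le Cq_v$. Summing over $v$ gives $2^{-r}\binom n2\le Cq$. $\square$

Thus Theorem 1 is optimal throughout its range, and Theorem 2 is optimal whenever $2^rC\le n/\log^3n$. In particular, every reduction with a constant factor and $O(n\log n)$ calls needs at least $\log_2n-\log_2\log n-O(1)$ random bits.

## 6 Conclusion

A deterministic reduction of ranking to classification with factor $C$ needs $\Theta(n\log n+n^2/C)$ calls. Over a wide range, the optimal product of the number of calls, the factor and the number of seeds is $\Theta(n^2)$.

Our constants are large, and we do not propose the algorithm as a practical substitute for QuickSort. For $r>0$, two questions remain: whether the table of Lemma 6 can be made explicit, and whether the two $\log^3n$ terms in Theorem 2 are necessary.
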